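\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Evolutionary Stability in Multi-Player Games:\\
The Exact Number of Mutations to Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-player games, a strategy that is robust against two mutations is robust
against any number of them \citep{GRS}. We find the exact number that replaces
two in symmetric $n$-player games with $k\ge3$ pure strategies. It is $2$ for
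$n\le3$, $\min\{4,k-1\}$ for $n=4$, and $k-1$ for $n\ge5$. We also find how many
mutations a strategy must resist in order to be guaranteed asymptotically stable
under the replicator dynamics. In the same three cases this number is $1$, $2$
and $k-1$.
\end{abstract}

\section{Introduction}

An evolutionarily stable strategy (ESS), in the sense of \citet{MP}, does better
than any single rare mutant. When several mutants enter together, one of them
may do as well as the incumbent, or better (see \citealp{Wei}). \citet{GRS}
therefore called a strategy robust against $m$ mutations if it does better than
each of any $m$ simultaneous rare mutants. For two-player games they
characterized this property and proved that it is the same for all $m\ge2$. They
also showed that such a strategy is pure and has a uniform invasion barrier.
They left the relation with multi-player games for later study.

ESS for multi-player games goes back to \citet{Palm} and \citet{BCV}, and its
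relation with the replicator dynamics is studied by \citet{BM}. With two
players, every ESS is locally superior and hence asymptotically stable
\citep{HSS}. With four players, \citet{Mil} gave an ESS that is not locally
superior; see also \citet{BH}. \citet{TJ} study multiple mutations in
multi-player games, but in a different model, where preferences evolve and it is
enough that one mutant fails. We know of no earlier work that determines how
many mutant strategies have to be tested when there are more than two players.

We answer this question for all symmetric games with $n\ge2$ players and $k\ge3$
pure strategies (Theorem~\ref{main}). The theorem of \citet{GRS} remains true
for three players. For four players and $k\ge4$ it is false, but four mutations
always suffice, and three do not when $k\ge5$. For five or more players one must
test $k-1$ mutations.

We then ask what these tests imply for the evolution of the population, and the
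numbers turn out to be different. With at most four players, robustness against
two mutations already gives asymptotic stability under every Lipschitz payoff
monotone dynamics. With five or more players, a strategy can be robust against
$k-2$ mutations and still die out under the replicator dynamics, from an open
set of initial states that comes arbitrarily close to it. Finally we treat the
weaker test in which the incumbent has only to beat the average mutant. This
test admits mixed strategies, and already with four players it needs $k-1$
mutations to guarantee asymptotic stability.

Section~2 contains the definitions, the main theorem and the facts that hold for
any number of players. Section~3 gives an equivalent formulation of robustness
for at most four players and deduces the bounds two and four. Section~4 deals
with local superiority and dynamic stability. Section~5 constructs the games
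which show that all the bounds are sharp, and Section~6 closes with some
questions.

\section{Evolutionary Stability}

Throughout, $n\ge2$, $k\ge3$ and $N=k-1$. The pure strategies are the unit
vectors $e^0,\dots,e^N$ of $\R^k$, and $\Delta$ is their convex hull. In a
symmetric $n$-player game, let $u(q,w)$ be the expected payoff to $q\in\Delta$
when each of the other $n-1$ players independently uses $w\in\Delta$. Then $u$
is linear in $q$ and is a form (a homogeneous polynomial) of degree $n-1$ in
$w$.

Conversely, any $k$ polynomials of degree at most $n-1$ occur on $\Delta$ as the
functions $u(e^i,\cdot)$ of such a game. Indeed, we can make them homogeneous of
degree $n-1$ with powers of $w_0+\dots+w_N$, and take the associated symmetric
multilinear forms as payoffs.

If mutants $r^1,\dots,r^m$ enter a population playing $p$, in proportions
$\epsilon_1,\dots,\epsilon_m$, the population state becomes
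\begin{equation}\label{mix}
w=(1-\epsilon_1-\dots-\epsilon_m)\,p+\epsilon_1r^1+\dots+\epsilon_mr^m .
\end{equation}
The first definition is that of \citet{GRS}, applied to $n$ players.

\begin{definition}\label{robust}
A strategy $p\in\Delta$ is \emph{robust against $m$ mutations} if for all
$r^1,\dots,r^m\in\Delta\setminus\{p\}$ there is an invasion barrier
$\bar\epsilon\in(0,1/m)$ such that the state \eqref{mix} satisfies
\begin{equation}\label{each}
u(p,w)>u(r^j,w),\qquad j=1,\dots,m,
\end{equation}
for all $\epsilon_1,\dots,\epsilon_m\in(0,\bar\epsilon]$. It is \emph{robust
against multiple mutations} if this holds for every $m$.
\end{definition}

\begin{definition}
A strategy $p$ is \emph{collectively robust against $m$ mutations} if
Definition~\ref{robust} holds with \eqref{each} replaced by the requirement that
$u(p,w)>u(w,w)$ whenever $w\ne p$. It is \emph{locally superior} if
$u(p,w)>u(w,w)$ for all $w\ne p$ in a neighborhood of $p$ in $\Delta$.
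\end{definition}

\begin{remark}
We have $u(p,w)-u(w,w)=\sum_j\epsilon_j[u(p,w)-u(r^j,w)]$. Thus collective
robustness compares the incumbent with the average mutant, and it follows from
robustness. For $m=1$ both notions are ESS. A mutant may be listed twice, so
either notion for $m+1$ implies the same notion for $m$.
\end{remark}

The replicator dynamics is
\begin{equation}\label{rep}
\dot w_i=w_i\,[u(e^i,w)-u(w,w)],\qquad i=0,\dots,N.
\end{equation}
A locally superior $p$ is asymptotically stable for \eqref{rep}, by the argument
of \citet{HSS}: the function $\sum_{p_i>0}p_i\log w_i$ has a strict maximum on
$\Delta$ at $p$, and its time derivative is $u(p,w)-u(w,w)$.

\begin{definition}
We define $M(n,k)$, $D(n,k)$ and $C(n,k)$ as the least $m\ge1$ for which the
corresponding statement below holds in every symmetric $n$-player game with $k$
pure strategies.
\begin{itemize}
\item[$M$:] Every strategy that is robust against $m$ mutations is robust
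against multiple mutations.
\item[$D$:] Every strategy that is robust against $m$ mutations is
asymptotically stable for \eqref{rep}.
\item[$C$:] Every strategy that is collectively robust against $m$ mutations is
asymptotically stable for \eqref{rep}.
\end{itemize}
\end{definition}

In this notation, \citet{GRS} proved that $M(2,k)=2$, and \citet{HSS} that
$D(2,k)=C(2,k)=1$. Our main result gives all the values. Its proof is completed
at the end of Section~5.

\begin{theorem}\label{main}
For all $n\ge2$ and $k\ge3$, the three numbers are as follows.
\[
\begin{array}{c|ccc}
 & n=2,3 & n=4 & n\ge5\\ \hline
M(n,k) & 2 & \min\{4,k-1\} & k-1\\
D(n,k) & 1 & 2 & k-1\\
C(n,k) & 1 & k-1 & k-1
\end{array}
\]
The values of $D$ and $C$ are unchanged if ``asymptotically stable'' is replaced
by ``locally superior''.
\end{theorem}

We begin with the facts that do not depend on $n$. When $p$ is pure, we label
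the pure strategies so that $p=e^0$, and we write
\[
\delta_i(w)=u(p,w)-u(e^i,w)\quad(1\le i\le N),\qquad \xi=1-w_0 .
\]
Then $u(p,w)-u(r,w)=\sum_{i\ge1}r_i\delta_i(w)$ for every $r\in\Delta$. Parts
(i) and (ii) of the next proposition adapt the two-player arguments of
\citet{GRS}.

\begin{proposition}\label{basic}
Let $p\in\Delta$.
\begin{enumerate}[\rm(i)]
\item If $p$ is robust against two mutations, then $p$ is pure.
\item Robustness against $N$ mutations and robustness against multiple mutations
are both equivalent to the following: $p$ is pure, and for some $\eta\in(0,1)$,
\begin{equation}\label{dom}
\delta_i(w)>0\quad\text{whenever } i\ge1,\ w_i>0 \text{ and }\xi\le\eta .
\end{equation}
In that case \eqref{each} holds for any number of mutants whose proportions are
positive and sum to at most $\eta$.
\item If $p$ is collectively robust against $N$ mutations, then $p$ is locally
superior.
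\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $p$ is not pure, then $p=(r^1+r^2)/2$ with $r^1,r^2\ne p$. For
$\epsilon_1=\epsilon_2$ we get $w=p$. Averaging the two inequalities
\eqref{each} then gives $u(p,p)>u(p,p)$.

(ii) Let $p$ be robust against $N$ mutations. Since $N\ge2$, it is pure. For
each nonempty $T\subseteq\{1,\dots,N\}$ the mutants $e^i$, $i\in T$, have an
invasion barrier. Let $\eta$ be the least of these. Given $w$, the choice
$T=\{i\ge1:w_i>0\}$ and $\epsilon_i=w_i$ yields \eqref{dom}.

Now assume \eqref{dom}, and let $w$ be as in \eqref{mix} with all
$\epsilon_j>0$ and $\sum_j\epsilon_j\le\eta$. Then $\xi\le\eta$. Each $r^j\ne p$
has $r^j_i>0$ for some $i\ge1$, and $w_i>0$ for all such $i$. Hence
$\sum_{i\ge1}r^j_i\delta_i(w)>0$, which is \eqref{each}.

(iii) For $w\ne p$, put $a=\min_{p_i>0}w_i/p_i$ and
$\epsilon_i=w_i-ap_i\ge0$. Then $w=ap+\sum_i\epsilon_ie^i$ and
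$\sum_i\epsilon_i=1-a>0$. Also $\epsilon_i=0$ for some $i$ with $p_i>0$. So at
most $N$ pure strategies occur with positive weight, and none of them equals
$p$. There are finitely many such sets of mutants, and $a\to1$ as $w\to p$.
Taking the least of their barriers proves the claim.
\end{proof}

\section{An Equivalent Formulation}

With more than two players, mutants whose proportions have different orders of
magnitude have to be considered. The following lemma separates these orders. It
is the lexicographic decomposition of \citet{BBD}; we include a proof of the
version that we use.

\begin{lemma}\label{layer}
Let $w^\nu\in\Delta\setminus\{p\}$ and $w^\nu\to p$. There are $s\ge1$ and
$r^1,\dots,r^s\in\Delta\setminus\{p\}$ such that, with $r^0=p$ and along a
subsequence,
\begin{equation}\label{lay}
w^\nu=\sum_{j=0}^s a_j^\nu r^j,\qquad a_j^\nu>0,\qquad a_0^\nu\to1,\qquad
a^\nu_{j+1}/a^\nu_j\to0 .
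\end{equation}
If $p=e^0$, then $r^j_0=0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Write $|x|$ for the sum of the coordinates of $x\ge0$. Suppose that
$x^\nu\ge0$ are nonzero vectors with $x^\nu/|x^\nu|\to r$. Put
$a^\nu=\min_{r_i>0}x^\nu_i/r_i$ and $z^\nu=x^\nu-a^\nu r$. Then
$a^\nu/|x^\nu|\to1$, $0\le z^\nu\le x^\nu$ and $|z^\nu|=o(a^\nu)$. For large
$\nu$ the support of $z^\nu$ is strictly smaller than that of $x^\nu$. Pass to a
subsequence on which this support is constant. If it is empty, stop. Otherwise
pass to a subsequence on which $z^\nu/|z^\nu|$ converges, and repeat the step
with $z^\nu$ in place of $x^\nu$.

Starting from $x^\nu=w^\nu$ and $r=p$, we obtain \eqref{lay} in at most $k$
steps. The first remainder is nonzero because $w^\nu\ne p$. It vanishes at a
fixed coordinate in the support of $p$, and hence so does every $r^j$ with
$j\ge1$.
\end{proof}

We call a sequence \emph{layered} if it has the properties in
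Lemma~\ref{layer}, and we usually omit $\nu$ from $a_j^\nu$.

Let $f$ be a form of degree $d\ge1$ on $\R^k$. We use the same letter for the
associated symmetric $d$-linear form. Fix a list $r^1,\dots,r^s\in\Delta$ and
put $r^0=p$. A \emph{word} is a tuple $\alpha=(\alpha_1,\dots,\alpha_d)$ of
integers, called its letters, with $0\le\alpha_1\le\dots\le\alpha_d\le s$. Its
\emph{coefficient} is $f_\alpha=f(r^{\alpha_1},\dots,r^{\alpha_d})$. With
$a^\alpha=a_{\alpha_1}\cdots a_{\alpha_d}$, we have
\begin{equation}\label{expand}
f\Big(\sum_{j=0}^sa_jr^j\Big)=\sum_\alpha c_\alpha f_\alpha a^\alpha ,
\end{equation}
where the $c_\alpha$ are positive multinomial coefficients. For $f=\delta_i$,
the number $f_\alpha$ is the payoff advantage of $p$ over $e^i$ against the
opponents $r^{\alpha_1},\dots,r^{\alpha_d}$.

\begin{definition}
A word $\beta$ \emph{precedes} $\alpha$ if $\beta\ne\alpha$ and
$\beta_l\le\alpha_l$ for all $l$. A word $\alpha$ is \emph{leading} if
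$f_\alpha\ne0$ and $f_\beta=0$ for every $\beta$ that precedes $\alpha$.
\end{definition}

\begin{lemma}\label{asym}
Consider a layered sequence and its list $r^1,\dots,r^s$. Let $A$ be a set of
words that contains all predecessors of its members. If every leading word in
$A$ has a positive coefficient, then for large $\nu$,
\[
\sum_{\alpha\in A}c_\alpha f_\alpha a^\alpha\ \ge\
\frac12\sum_{\alpha\in A\text{ leading}}c_\alpha f_\alpha a^\alpha .
\]
\end{lemma}

\begin{proof}
If $\alpha\in A$ is not leading and $f_\alpha\ne0$, then some leading word
$\beta$ precedes $\alpha$. We have $\beta\in A$, and $a^\alpha/a^\beta\to0$ by
\eqref{lay}. The claim follows because there are finitely many words.
\end{proof}

The next lemma is the place where the degree matters. Its proof uses weights, as
in the method of Newton polyhedra. The closest result that we know is that of
\citet{AZ}: without constraints, a cubic decreases along some parabola from any
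point that is not a local minimum. On a simplex, three directions may be needed,
as the polynomial $h_3$ in Example~\ref{static} shows.

\begin{lemma}\label{detect}
Let $d\le3$, and let $\alpha$ be a leading word with $f_\alpha<0$.
\begin{enumerate}[\rm(i)]
\item If $d\le2$, or $\alpha_1=0$, or $\alpha_1=\alpha_d$, then there is
$r\in\conv\{r^{\alpha_1},\dots,r^{\alpha_d}\}$ such that $f((1-t)p+tr)<0$ for
all small $t>0$.
\item In every case, $f$ is negative at points of
$\conv\{p,r^{\alpha_1},\dots,r^{\alpha_d}\}$ arbitrarily close to $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $b$ be the number of nonzero letters of $\alpha$, counted with
multiplicity. If $b=0$, then $f(p)<0$ and we take $r=p$. Otherwise the
hypothesis leaves two cases. In the first, all nonzero letters equal some $l$,
and we take $r=r^l$. In the second, $b=2$ and the nonzero letters are $j<l$, and
we take $r=(1-\sigma)r^j+\sigma r^l$ with $\sigma>0$ small.

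In both cases, a word formed from $0$ and the letters of $\alpha$ precedes
$\alpha$ if it has fewer than $b$ nonzero letters. Therefore
\[
f((1-t)p+tr)=\binom db\,
f(\underbrace{p,\dots,p}_{d-b},\underbrace{r,\dots,r}_{b})\,t^b+O(t^{b+1}).
\]
In the first case the value of $f$ on the right is $f_\alpha<0$. In the second
case $(0,\dots,0,j,j)$ also precedes $\alpha$, so this value is
$2\sigma(1-\sigma)f_\alpha+O(\sigma^2)$. It is negative for small $\sigma$.

(ii) By (i), we may assume that $d=3$ and $\alpha=(i,j,l)$ with
$1\le i\le j\le l$. Give weights to the letters in $L=\{0,i,j,l\}$ by
\[
\omega(0)=0,\qquad\omega(i)=1,\qquad\omega(j)=4\ \text{ if }j>i,\qquad
\omega(l)=6\ \text{ if }l>j .
\]
The weight of a word is the sum of the weights of its letters. Thus
$\omega(\alpha)\le11$.

Let $\beta\ne\alpha$ be a word with letters in $L$ and $f_\beta\ne0$. It does
not precede $\alpha$, and $\beta_3\le l$. So $\beta_1>i$ or $\beta_2>j$. If
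$\beta_1>i$, all three letters of $\beta$ have weight at least $4$. If
$\beta_2>j$, then $l>j$ and $\beta_2=\beta_3=l$. Either way
$\omega(\beta)\ge12$. Hence $x(t)=\sum_{h\in L}t^{\omega(h)}r^h$ satisfies
\[
f(x(t))=c_\alpha f_\alpha t^{\omega(\alpha)}+O(t^{12})<0
\]
for small $t>0$. The points $x(t)/|x(t)|$ have the required properties.
\end{proof}

\begin{remark}
The lemma fails for $d=4$. The form $(a_0a_2-a_1^2)^2$ is nonnegative, although
its word $(0,1,1,2)$ is leading and has a negative coefficient.
\end{remark}

\begin{lemma}\label{tests}
Let $p=e^0$ be robust against $m\ge2$ mutations, and let $i\ge1$.
\begin{enumerate}[\rm(i)]
\item For any $r^1,\dots,r^{m-1}\in\Delta$, we have $\delta_i\ge0$ at all points
of $\conv\{p,r^1,\dots,r^{m-1}\}$ that are close enough to $p$.
\item If $r\in\Delta$ and $r_i>0$, then $\delta_i((1-t)p+tr)>0$ for all small
$t>0$.
\end{enumerate}
\end{lemma}

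\begin{proof}
(i) Discard any $r^j$ equal to $p$. A point of the hull with weights
$\epsilon_j$ on the remaining $r^j$ has $\xi=\sum_j\epsilon_j(1-r_0^j)$. So all
$\epsilon_j$ are small when the point is close to $p$. Apply \eqref{each} to the
mutant $e^i$ in the presence of the mutants $r^j$. By continuity, the weak
inequality remains true when some proportions, including that of $e^i$, are
zero.

(ii) Write $r=\frac{r_i}2e^i+(1-\frac{r_i}2)r'$. Then $r'\in\Delta$ and
$r'_i>0$, so $r'\ne p$. Apply \eqref{each} to the mutants $e^i$ and $r'$ in
proportions $tr_i/2$ and $t(1-r_i/2)$.
\end{proof}

\begin{theorem}\label{char}
Let $n\le4$. Put $m=2$ if $n\le3$, and $m=4$ if $n=4$. The following properties
of $p\in\Delta$ are equivalent.
\begin{enumerate}[\bf(a)]
\item $p$ is robust against $m$ mutations.
\item $p$ is pure, and for each $i\ge1$ two conditions hold. First, for every
list of $n-1$ strategies, all leading words of $\delta_i$ have positive
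coefficients. Second, $\delta_i$ does not vanish identically on any segment
$[p,r]$ with $r\in\Delta$ and $r_i>0$.
\item $p$ is robust against multiple mutations.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Then $p$ is pure by Proposition~\ref{basic}(i), and the second
condition in (b) follows from Lemma~\ref{tests}(ii). Suppose that a leading word
of $\delta_i$ has a negative coefficient. If $n\le3$, then $\delta_i$ has degree
at most $2$, and Lemma~\ref{detect}(i) contradicts Lemma~\ref{tests}(i) with
$m-1=1$. If $n=4$, then Lemma~\ref{detect}(ii) contradicts
Lemma~\ref{tests}(i) with $m-1=3$. This proves (b).

Assume (b). A leading word remains leading when the strategies that it does not
use are deleted from the list. It also remains leading when strategies are
appended to the end of the list. Hence the first condition in (b) holds for
lists of every length.

Suppose that \eqref{dom} fails for every $\eta$. Then there are $i\ge1$ and a
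sequence $w^\nu\to p$ with $w^\nu_i>0$ and $\delta_i(w^\nu)\le0$. By
Lemma~\ref{layer} we may take it to be layered. Since $w_i^\nu>0$, some $r^j$
has $r^j_i>0$. By the second condition in (b), some word of $\delta_i$ has a
nonzero coefficient, so there is a leading word. Now \eqref{expand} and
Lemma~\ref{asym}, with $A$ the set of all words, give $\delta_i(w^\nu)>0$ for
large $\nu$. This contradiction proves \eqref{dom}, and (c) follows from
Proposition~\ref{basic}(ii).

The implication from (c) to (a) is immediate.
\end{proof}

\begin{remark}
For $n=2$, condition (b) says that $p$ is a pure symmetric equilibrium and that
every other pure best reply $e^i$ satisfies $u(p,r)\ge u(e^i,r)$ for all $r$,
strictly when $r_i>0$. This is the criterion of \citet{GRS}.
\end{remark}

Since $m$ does not depend on $k$, the equivalence of (a) and (c) extends to
infinite games, for instance to mixed strategies on a measurable space with
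bounded measurable payoffs.

\begin{corollary}\label{infinite}
Let $n$ and $m$ be as in Theorem~\ref{char}. Replace $\Delta$ by any convex set,
and let the payoff be affine in each player's strategy and symmetric in the
opponents. Then robustness against $m$ mutations implies robustness against
every finite number of mutations.
\end{corollary}

\begin{proof}
The proof of Proposition~\ref{basic}(i) shows that $p$ is an extreme point.
Given $r^1,\dots,r^s\ne p$ with $s\ge2$, form the finite game with pure
strategies $p,r^1,\dots,r^s$. As $p$ is extreme, every mixed strategy of this
game other than the first vertex represents a point different from $p$. So the
first vertex is robust against $m$ mutations. By Theorem~\ref{char} it is robust
against the $s$ remaining vertices.
\end{proof}

\section{Local Superiority and Dynamic Stability}

In a four-player game, a strategy that is robust against two mutations may be
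beaten by one member of a larger group of mutants. We show that this cannot
happen to the most frequent pure mutant, and that the group as a whole loses.
The reason is that inequalities along segments control a cubic up to an error of
higher order.

\begin{lemma}\label{margin}
Let $f$ be a form of degree $d\le3$. Suppose that for each $r\in\Delta$ we have
$f((1-t)p+tr)\ge0$ for all small $t>0$. Then, along every layered sequence,
\[
\liminf_{\nu\to\infty}f(w^\nu)/a_1^d\ge0 .
\]
The inequality is strict if $f$ does not vanish identically on $[p,r^1]$.
\end{lemma}

\begin{proof}
Let $A$ consist of $(1,\dots,1)$ and all words with first letter $0$. This set
contains the predecessors of its members. By Lemma~\ref{detect}(i), its leading
words have positive coefficients. Every word $\alpha$ outside $A$ is preceded by
$(1,\dots,1)$, so $a^\alpha=o(a_1^d)$. Lemma~\ref{asym} now gives
\[
f(w^\nu)\ge\frac12\sum_{\alpha\in A\text{ leading}}c_\alpha f_\alpha a^\alpha
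-o(a_1^d),
\]
which proves the first claim. If $f$ does not vanish identically on $[p,r^1]$,
some word in the letters $0$ and $1$ has a nonzero coefficient. The first such
word $\alpha$ is leading, lies in $A$, and satisfies $a^\alpha\ge a_1^d$ for
large $\nu$. This proves the second claim.
\end{proof}

The next statement is classical for $n=2$ \citep{HSS}. We prove it to complete
the table in Theorem~\ref{main}, and do not claim it as new.

\begin{proposition}\label{three}
If $n\le3$, then every ESS is locally superior.
\end{proposition}

\begin{proof}
The function $f(w)=(w_0+\dots+w_N)u(p,w)-u(w,w)$ is a form of degree $n\le3$
with $f(p)=0$. If $p$ is an ESS and $r\ne p$, then $f((1-t)p+tr)>0$ for small
$t>0$. If $p$ were not locally superior, there would be a layered sequence with
$f(w^\nu)\le0$. Since $r^1\ne p$, this contradicts Lemma~\ref{margin}.
\end{proof}

A \emph{payoff monotone dynamics} (see \citealp{Wei}) is a system
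$\dot w_i=w_i\gamma_i(w)$ on $\Delta$ in which the $\gamma_i$ are Lipschitz,
$\sum_iw_i\gamma_i(w)=0$, and $\gamma_i(w)>\gamma_j(w)$ if and only if
$u(e^i,w)>u(e^j,w)$. The replicator dynamics is an example.

\begin{theorem}\label{dyn}
Let $n\le4$, and let $p$ be robust against two mutations. Then $p$ is pure, and
there are $c>0$ and $\eta\in(0,1)$ such that, whenever $0<\xi\le\eta$,
\begin{enumerate}[\rm(i)]
\item $u(p,w)-u(w,w)\ge c\,\xi^n$;
\item $\delta_i(w)>0$ for every $i\ge1$ with $w_i=\max_{j\ge1}w_j$.
\end{enumerate}
Moreover, $p$ is asymptotically stable under every payoff monotone dynamics.
Solutions of \eqref{rep} that start near $p$ satisfy
$\xi(t)=O(t^{-1/(n-1)})$.
\end{theorem}

\begin{proof}
By Proposition~\ref{basic}(i) we may take $p=e^0$. Along a layered sequence,
$\xi=a_1+\dots+a_s$. Hence $\xi/a_1\to1$, and $w_i/\xi\to r^1_i$ for $i\ge1$. By
Lemmas~\ref{tests} and~\ref{margin}, for each $i\ge1$,
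\begin{equation}\label{lim}
\liminf_{\nu\to\infty}\frac{\delta_i(w^\nu)}{\xi^{n-1}}\ge0,
\quad\text{with strict inequality if }r_i^1>0 .
\end{equation}
At least one $i\ge1$ has $r^1_i>0$, and $0\le w_i/\xi\le1$. Therefore
\[
\frac{u(p,w)-u(w,w)}{\xi^n}
=\sum_{i\ge1}\frac{w_i}{\xi}\cdot\frac{\delta_i(w)}{\xi^{n-1}}
\]
has a positive lower limit along every layered sequence. If (i) failed for all
$c$ and $\eta$, Lemma~\ref{layer} would give a layered sequence along which this
quotient has upper limit at most $0$. This proves (i).

If (ii) failed for all $\eta$, there would be a fixed $i\ge1$ and a layered
sequence with $w_i\ge\xi/N$ and $\delta_i(w)\le0$. Then $r^1_i\ge1/N$, which
contradicts \eqref{lim}. This proves (ii).

Now consider a payoff monotone dynamics. Put $y_i=w_i/w_0$ and
$V=\max_{i\ge1}y_i$. Then $\xi\le NV$, and $V\to0$ exactly when $w\to p$. The
right derivative of $V$ along a solution is the largest of the numbers
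$y_i(\gamma_i-\gamma_0)$, taken over the $i$ with $y_i=V$. By (ii), these
numbers are negative when $0<V\le\eta/N$. For each $v>0$, the set of pairs
$(w,i)$ with $v\le y_i=V\le\eta/N$ is compact, so on it they are bounded above
by a negative constant. Hence $V$ decreases to $0$ from any initial value at
most $\eta/N$, and $p$ is asymptotically stable.

Finally, under \eqref{rep} and for $\xi\le\eta$, part (i) gives
\[
\dot\xi=-w_0\,[u(p,w)-u(w,w)]\le-c(1-\eta)\,\xi^n .
\]
Integration yields the stated rate.
\end{proof}

\section{Sharpness of the Bounds}

In this section $p=e^0$. We specify a game by setting $u(p,\cdot)=0$ and
choosing the polynomials $\delta_i$. As noted in Section~2, this defines an
$n$-player game whenever their degrees are at most $n-1$.

The constructions develop the idea of Peano's classical example
$(y-x^2)(y-2x^2)$, which is negative only in a thin region that every line
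through the origin initially avoids. Quartic polynomials are also encoded in
five-player games by \citet{BH}, for hardness results.

\begin{definition}
A set $S\subseteq\R_+^l\setminus\{0\}$ is \emph{thin} if its points near $0$
have positive coordinates, and $x_{i+1}/x_i\to0$ for each $i<l$ as $x\to0$ in
$S$.
\end{definition}

\begin{lemma}\label{thin}
If $S$ is thin, then each proper linear subspace of $\R^l$ is disjoint from $S$
in some neighborhood of $0$.
\end{lemma}

\begin{proof}
Choose a nonzero linear function $\sum_jb_jx_j$ that vanishes on the subspace,
and let $b_i$ be its first nonzero coefficient. As $x\to0$ in $S$, the function
equals $x_i(b_i+o(1))$, which is nonzero.
\end{proof}

\begin{example}\label{static}
Consider the polynomials
\[
h_1=-x_1,\qquad h_2=x_2^2-x_1^2x_2,\qquad h_3=x_3^2-x_1x_2x_3+x_2^3 ,
\]
and put $S_m=\{x\in\R^m_+:h_m(x)<0\}$ for $m=1,2,3$. For small $t>0$ these sets
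contain the points $t$, $(t,t^3)$ and $(t,t^4,t^6)$, respectively.

Each $S_m$ is thin. This is clear for $m=1$, and on $S_2$ we have
$0<x_2<x_1^2$. On $S_3$ all coordinates are positive, $x_3<x_1x_2$, and
$x_2^2<x_1x_3<x_1^2x_2$, so that $x_2<x_1^2$.

Fix $m\in\{1,2,3\}$ with $m+1\le N$, and let
\[
\delta_1(w)=w_1+h_m(w_2,\dots,w_{m+1}),\qquad\delta_i(w)=1\quad(i\ge2).
\]
For $m=1$ this defines a game for every $n\ge2$, and for $m=2,3$ it defines a
game for every $n\ge4$.

We claim that $p$ is robust against $m$ mutations. Take $r^1,\dots,r^m\ne p$ and
fix $j$. If $r^j_i>0$ for some $i\ge2$, then $u(p,p)>u(r^j,p)$, and the
inequality \eqref{each} for $r^j$ holds near $p$. Otherwise $r^j$ lies on
$[p,e^1]$, so $r^j_1>0$ and $w_1>0$. The vector $(w_2,\dots,w_{m+1})$ then lies
in a fixed subspace of dimension at most $m-1$, determined by the other mutants.
By Lemma~\ref{thin}, $h_m(w_2,\dots,w_{m+1})\ge0$ for small proportions. Hence
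$u(p,w)-u(r^j,w)=r^j_1\delta_1(w)>0$, and the claim follows.

On the other hand, there are states arbitrarily close to $p$ with
$0<w_1<-h_m(w_2,\dots,w_{m+1})$. So \eqref{dom} fails, and $p$ is not robust
against multiple mutations.
\end{example}

The remaining two constructions use the coordinates $y_i=w_i/w_0$,
$1\le i\le N$. In these coordinates the replicator dynamics reads
\begin{equation}\label{repy}
\dot y_i=-y_i\,\delta_i(w).
\end{equation}
Define
\[
P_i(y)=y_{i+1}-y_1y_i\quad(1\le i<N),\qquad
h(y)=\sum_{i=1}^{N-1}P_i(y)^2-\frac14\,y_N^2 .
\]
All the $P_i$ vanish on the curve $y=(\tau,\tau^2,\dots,\tau^N)$, $\tau>0$. In
particular $h<0$ on this curve.

\begin{lemma}\label{horn}
Let $r^1,\dots,r^{N-1}\in\Delta\setminus\{p\}$. For all sufficiently small
positive $\epsilon_1,\dots,\epsilon_{N-1}$, the state \eqref{mix} satisfies
$h(y)>0$.
\end{lemma}

\begin{proof}
We first show that $S=\{y\in\R^N_+\setminus\{0\}:h(y)\le0\}$ is thin. Let
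$y\in S$ with $y_1\le1/2$. Then $|P_i(y)|\le y_N/2$ for all $i$. If $y_N=0$,
this gives $y_i=y_1^i$ for all $i$, and so $y=0$. Hence $y_N>0$.

Suppose that $y_{i+1}\ge y_N$, which is true for $i=N-1$. Then
$y_{i+1}\le y_1y_i+y_{i+1}/2$, so
\[
y_N\le y_{i+1}\le2y_1y_i\le y_i .
\]
By downward induction these inequalities hold for all $i<N$. Thus all
coordinates are positive and $y_{i+1}/y_i\le2y_1$, so $S$ is thin.

For the state \eqref{mix}, the vector $y$ is nonzero and tends to $0$ with the
proportions. It lies in the span of the $N-1$ vectors $(r^j_1,\dots,r^j_N)$.
Lemma~\ref{thin} completes the proof.
\end{proof}

\begin{theorem}\label{five}
For all $n\ge5$ and $k\ge3$ there is a symmetric $n$-player game with $k$ pure
strategies that has the following properties.
\begin{enumerate}[\rm(i)]
\item The strategy $p=e^0$ is robust against $k-2$ mutations.
\item There is a relatively open set $\Omega\subset\Delta$, with $p$ in its
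closure, on which every strategy $r\ne p$ earns strictly more than $p$.
\item Every solution of \eqref{rep} that starts in $\Omega$ stays in $\Omega$
and converges to $e^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta_i(w)=i\,H(w)$, where $H$ is the quartic form
\[
H(w)=\sum_{i=1}^{N-1}(w_0w_{i+1}-w_1w_i)^2-\frac14w_0^2w_N^2 .
\]
For $w_0>0$ we have $H(w)=w_0^4h(y)$. If $r\ne p$, then
$u(p,w)-u(r,w)=(\sum_iir_i)H(w)$ has the sign of $h(y)$. So (i) follows from
Lemma~\ref{horn}. Part (ii) holds with $\Omega=\{w:w_0>0,\ h(y)<0\}$, since this
set contains the curve $y_i=\tau^i$.

For (iii), let the initial state lie in $\Omega$ and have coordinates $z$.
Put $y_i(\lambda)=\lambda^iz_i$ for $\lambda>0$, and let $w(\lambda)$ be the
corresponding state. By \eqref{repy}, the solution of \eqref{rep} is
$w(\lambda(t))$, where
\[
\dot\lambda=-\lambda H(w(\lambda)),\qquad\lambda(0)=1 .
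\]
Since $H$ is bounded on $\Delta$, the function $\lambda(t)$ exists for all $t$.
We have $P_i(y(\lambda))=\lambda^{i+1}P_i(z)$ and $i+1\le N$. Therefore
\[
h(y(\lambda))\le\lambda^{2N}h(z)<0\qquad\text{for all }\lambda\ge1 .
\]
So the right side of the equation for $\lambda$ is continuous and positive on
$[1,\infty)$. It follows that $\lambda(t)$ increases to infinity and that the
solution stays in $\Omega$. Finally, $h(z)<0$ forces $z_N>0$. Hence
$y_N\to\infty$ and $y_i/y_N\to0$ for $i<N$, which means that $w\to e^N$.
\end{proof}

By Theorem~\ref{dyn}, no such game exists with four players and $k\ge4$. The
next result shows that for this conclusion it is essential that the incumbent
beats each of the two mutants, and not only their average.

\begin{theorem}\label{four}
For every $k\ge3$ there is a symmetric four-player game with $k$ pure strategies
in which $p=e^0$ is collectively robust against $k-2$ mutations, while some
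solutions of \eqref{rep} that start arbitrarily close to $p$ converge to $e^N$.
In particular, $p$ is an ESS and is unstable.
\end{theorem}

\begin{proof}
Put
\[
g_1=-\sum_{i=1}^{N-1}y_iP_i-y_N^2,\qquad
g_i=P_{i-1}-i\,y_N^2\quad(2\le i\le N).
\]
These polynomials have degree at most three, so $\delta_i(w)=w_0^3g_i(y)$ is a
cubic form in $w$. For $w$ close to $p$ we have $\sum_iiy_i\le1/4$, and hence
\[
u(p,w)-u(w,w)=w_0^4\sum_{i=1}^Ny_ig_i
=w_0^4\Big(\sum_{i=1}^{N-1}P_i^2-y_N^2\sum_{i=1}^Ni\,y_i\Big)
\ge w_0^4\,h(y).
\]
By Lemma~\ref{horn}, $p$ is collectively robust against $N-1=k-2$ mutations.

On the curve $y_i=\tau^i$ we have $g_i=-i\tau^{2N}$ for every $i$. By
\eqref{repy}, the curve is invariant, and the motion on it is given by
$\dot\tau=w_0^3\tau^{2N+1}$. The right side is a continuous positive function of
$\tau>0$. So from any initial $\tau>0$ we get $\tau\to\infty$, and
$w\to e^N$.
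\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{basic}(ii) gives $M(n,k)\le k-1$. Theorem~\ref{char} gives
$M(n,k)\le2$ for $n\le3$, and $M(4,k)\le4$. Example~\ref{static} with $m=1$
gives $M(n,k)\ge2$. With $m=\min\{3,k-2\}$ it gives $M(4,k)\ge\min\{4,k-1\}$.
For $n\ge5$, the strategy in Theorem~\ref{five} is robust against $k-2$
mutations and violates \eqref{dom}. So $M(n,k)\ge k-1$.

Robustness implies collective robustness, and local superiority implies
asymptotic stability. So Proposition~\ref{basic}(iii) gives
$D(n,k)\le C(n,k)\le k-1$. For $n\le3$, Proposition~\ref{three} gives $D=C=1$.
For $n=4$, Theorem~\ref{dyn} gives $D\le2$, and Theorem~\ref{four} gives
$D\ge2$ and $C\ge k-1$. For $n\ge5$, Theorem~\ref{five} gives $D\ge k-1$.

Each upper bound for $D$ and $C$ was obtained together with local superiority.
Each counterexample used for their lower bounds is unstable, and hence not
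locally superior. This proves the last assertion.
\end{proof}

\section{Conclusions}

For symmetric games with at least three pure strategies, we have determined how
many simultaneous mutations must be tested. A number independent of the size of
the game suffices for robustness against multiple mutations exactly when there
are at most four players. In that range, robustness against two mutations
already guarantees asymptotic stability under all payoff monotone dynamics. From
five players on, resisting $k-2$ mutants does not even prevent extinction under
the replicator dynamics.

Two questions remain. Our lower bounds use payoffs with no special structure,
and we do not know the corresponding numbers for partnership games, in which all
players receive the same payoff. Also, the proofs of instability are specific to
the replicator dynamics. It would be interesting to find the analogue of
$D(n,k)$ for dynamics that can introduce unused strategies, such as the best
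response dynamics.

\end{document}
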